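# A short proof of the single-neuron convexification for binarized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Gómez showed that the convex hull of the graph of a signum neuron, with inputs and weights in $\{-1,1\}$, is given by bound constraints and two piecewise linear inequalities. This paper gives a short proof of their theorem from first principles. We lay arcs end to end around two circles. One inequality says that the first circle is covered often enough, the other says that the second is not covered too often, and a random point on the circles yields the required convex combination. The proof uses no total unimodularity, disjunctive programming or elimination of variables, and it is the same for every number of inputs and every threshold.

## 1. Introduction

In a binarized neural network (BNN), each hidden neuron takes inputs in $\mathbb B:=\{-1,1\}$, multiplies them by weights in $\mathbb B$, and returns the sign of the sum. Robustness of a trained BNN can be certified by optimizing over a convex relaxation of the network. For an individual neuron, the tightest such relaxation is the convex hull of its graph.

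After the weights are absorbed into the inputs, this graph is

$$S:=\Big\{(t,y)\in\mathbb B\times\mathbb B^n:\ t=\operatorname{sign}\Big(\sum_{i=1}^n y_i\Big)\Big\},$$

where $\operatorname{sign}(0)=1$. Han and Gómez [5] determined $\operatorname{conv}(S)$, and Kim and Luedtke [6] extended the description to neurons with a bias and with zero weights. Both proofs construct a polytope in a larger space and compute its projection.

Here we prove the theorem directly, by writing every solution of the inequalities as an average of points of $S$.

## 2. Preliminaries

This section fixes notation and reviews earlier work. None of the cited results is used in our proofs.

### 2.1. Notation

Let $n\ge1$ and $[n]:=\{1,\dots,n\}$. For $k\in[n]$, define

$$S_k:=\{(t,y)\in\mathbb B\times\mathbb B^n:\ t=1\text{ if and only if at least }k\text{ entries of }y\text{ equal }1\}.$$

Thus $S=S_{\lceil n/2\rceil}$.

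### 2.2. Proofs via disjunctive programming

The proof in [5] has three steps. Total unimodularity gives the convex hulls of the parts of $S$ with $t=1$ and $t=-1$. Balas's theorem on unions of polyhedra [1] joins them in a formulation with $2n+1$ additional variables. Substitution and Fourier–Motzkin elimination then remove these variables, and the resulting system is rearranged into the stated form. The proof of [6, Theorem 3] also passes through Balas's theorem. Convex hulls for the related *cardinality rules*, which are implications between cardinality constraints, appear in [2, 12].

### 2.3. Probability bounds and interval constructions

A point of $\operatorname{conv}(S_k)$ records the probabilities of $n$ events together with the probability that at least $k$ of them occur. Describing this hull is therefore equivalent to bounding the last probability sharply in terms of the others. Such bounds go back to Rüger [10]; see also Morgenstern [9]. Salako [11] proves them by constructing extremal distributions through dynamic programming. We have not consulted the original texts of [9, 10], and we claim no priority for constructions attaining these bounds.

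Certifying membership in a 0/1 polytope by sets of prescribed measure is Zuckerberg's method [13], simplified by Gupte et al. [4] and by Bärmann and Schneider [3]. Laying intervals end to end modulo a fixed length is also classical. It underlies Madow's systematic sampling [7], McNaughton's wrap-around rule [8], and the subroutine MATCH of [3].

### 2.4. Contributions

Our contribution is the observation that the two inequalities of Han and Gómez are exactly the conditions under which the wrap-around rule succeeds on two circles, one for each output of the neuron. This single construction replaces all three steps in §2.2. It applies directly to every feasible point, so there is no need to sort the coordinates or to identify an extremal distribution. It also gives an explicit convex combination of at most $n+2$ points.

## 3. Convex hull of the graph of a neuron

For $(t,y)\in[-1,1]^{n+1}$ and $i\in[n]$, put

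$$a_i:=1+\min\{y_i,t\},\qquad b_i:=\max\{y_i,t\}-t.$$

These numbers satisfy

$$0\le a_i\le 1+t,\qquad 0\le b_i\le 1-t,\qquad a_i+b_i=1+y_i. \tag{1}$$

**Theorem 1** (Han and Gómez [5]; for general $k$, Kim and Luedtke [6]). *For $k\in[n]$, the convex hull of $S_k$ is the set of points $(t,y)\in[-1,1]^{n+1}$ such that*

$$\sum_{i=1}^n a_i\ge k(1+t),\qquad \sum_{i=1}^n b_i\le (k-1)(1-t). \tag{2}$$

*In particular, for even $n$,*

$$\operatorname{conv}(S)=\Big\{(t,y)\in[-1,1]^{n+1}:\ \frac n2(t-1)\le\sum_{i=1}^n\min\{y_i,t\},\ \ \sum_{i=1}^n\max\{y_i,t\}\le-2+(n+2)\frac{t+1}2\Big\}.$$

The last display is [5, Theorem 1]. It is (2) with $k=n/2$, after subtracting $n$ from both sides of the first inequality and adding $nt$ to both sides of the second. The Appendix records the substitutions for odd $n$ and for neurons with a bias.

### 3.1. Proof via arcs on two circles

*Proof of Theorem 1.* Consider first a point of $S_k$ in which exactly $p$ entries of $y$ equal $1$. If $t=1$, then (2) reads $2p\ge2k$ and $0\le0$. If $t=-1$, it reads $0\ge0$ and $2p\le2(k-1)$. So (2) holds on $S_k$. As $a_i$ is concave and $b_i$ is convex in $(t,y)$, it holds on $\operatorname{conv}(S_k)$.

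Conversely, let $(t,y)\in[-1,1]^{n+1}$ satisfy (2). Take disjoint circles $C^+$ and $C^-$ of lengths $1+t$ and $1-t$, where a circle of length zero is empty. Lay half-open arcs of lengths $a_1,\dots,a_n$ end to end around $C^+$, and half-open arcs of lengths $b_1,\dots,b_n$ end to end around $C^-$. On each circle, give label $i$ to the points of the $i$th arc.

By (1), no arc is longer than its circle, so no point receives the same label twice. By (2), the arcs go around $C^+$ at least $k$ times and around $C^-$ at most $k-1$ times. Hence every point of $C^+$ has at least $k$ labels, and every point of $C^-$ has at most $k-1$.

Choose a point uniformly from $C^+\cup C^-$, which has total length $2$. Define $(T,Y)\in\mathbb B\times\mathbb B^n$ by letting $T=1$ exactly when the point lies on $C^+$, and $Y_i=1$ exactly when it has label $i$. Then $(T,Y)$ always belongs to $S_k$, and

$$\Pr(T=1)=\frac{1+t}2,\qquad \Pr(Y_i=1)=\frac{a_i+b_i}2=\frac{1+y_i}2.$$

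Therefore $(t,y)=\mathbb E(T,Y)\in\operatorname{conv}(S_k)$. $\square$

The rest of the paper contains only consequences and an example.

### 3.2. Explicit convex combinations

In coordinates, the $i$th arc on a nonempty $C^+$ is the interval $[a_1+\dots+a_{i-1},\,a_1+\dots+a_i)$ reduced modulo $1+t$, and likewise for $C^-$. The convex combination can be read from the endpoints of these arcs.

**Proposition 1.** *For $k\in[n]$, the construction in §3.1 writes each point of $\operatorname{conv}(S_k)$ as a convex combination of at most $n+2$ points of $S_k$.*

*Proof.* Cut each nonempty circle at $0$ and at the end of every arc. The vector $(T,Y)$ is constant on each resulting half-open piece. If $y_i\ge t$, the $i$th arc on $C^+$ is the whole circle. If $y_i\le t$, the $i$th arc on $C^-$ is empty. So one of the two arcs with label $i$ creates no new cut. There are thus at most $n+2$ cuts, and as many pieces. $\square$

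**Example 1.** Let $n=4$, $k=2$, $t=0$ and $y=(-\frac12,-\frac14,\frac14,\frac12)$. Both circles have length $1$, and $a=(\frac12,\frac34,1,1)$, $b=(0,0,\frac14,\frac12)$. The construction gives the following representation of $(t,y)$.

| Circle | Piece | $T$ | $Y$ | Weight |
|---|---|---|---|---|
| $C^+$ | $[0,1/4)$ | $1$ | $(1,1,1,1)$ | $1/8$ |
| $C^+$ | $[1/4,1/2)$ | $1$ | $(1,-1,1,1)$ | $1/8$ |
| $C^+$ | $[1/2,1)$ | $1$ | $(-1,1,1,1)$ | $1/4$ |
| $C^-$ | $[0,1/4)$ | $-1$ | $(-1,-1,1,-1)$ | $1/8$ |
| $C^-$ | $[1/4,3/4)$ | $-1$ | $(-1,-1,-1,1)$ | $1/4$ |
| $C^-$ | $[3/4,1)$ | $-1$ | $(-1,-1,-1,-1)$ | $1/8$ |

### 3.3. On the linear description and the envelopes

The sum $\sum_i a_i$ is the minimum of $\sum_{i\in I}(1+y_i)+(n-|I|)(1+t)$ over $I\subseteq[n]$, and $\sum_i b_i$ is the maximum of $\sum_{i\in I}(y_i-t)$. Hence (2) is equivalent to the linear system

$$(|I|-n+k)(1+t)\le\sum_{i\in I}(1+y_i),\qquad (|I|-k+1)(1-t)\le\sum_{i\in I}(1-y_i)\qquad\forall I\subseteq[n]. \tag{3}$$

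**Corollary 1.** *Let $k\in[n]$, and let $f:\mathbb B^n\to\mathbb B$ be the function with graph $S_k$. At a point with $-1\le y_1\le\dots\le y_n\le1$, its concave and convex envelopes are*

$$\overline f(y)=\min\Big\{1,\ -1+\min_{n-k<j\le n}\frac{\sum_{i\le j}(1+y_i)}{j-n+k}\Big\},\qquad 
\underline f(y)=\max\Big\{-1,\ 1-\min_{k\le j\le n}\frac{\sum_{i>n-j}(1-y_i)}{j-k+1}\Big\}.$$

*Proof.* The envelopes are the largest and smallest $t$ with $(t,y)\in\operatorname{conv}(S_k)$. An inequality of (3) whose first factor is nonpositive follows from the bound constraints. Among the others with $|I|=j$, the strongest uses the $j$ smallest entries of $y$ in the first family and the $j$ largest in the second. Solving these for $t$ gives the formulas. $\square$

For even $n$ and $k=n/2$, this recovers [5, Corollary 1]. In terms of the probabilities $(1+y_i)/2$, it gives the sharp bounds discussed in §2.3.

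## Appendix A. Other neurons

### A.1. An odd number of inputs

**Corollary 2** ([5, Corollary 2]). *For odd $n$, the convex hull of $S$ is the set of points $(t,y)\in[-1,1]^{n+1}$ such that*

$$\frac{n+1}2\,t-\frac{n-1}2\le\sum_{i=1}^n\min\{y_i,t\},\qquad \sum_{i=1}^n\max\{y_i,t\}\le\frac{n+1}2\,t+\frac{n-1}2.$$

*Proof.* Take $k=(n+1)/2$ in (2). $\square$

### A.2. Weights and bias

Consider the neuron $t=\operatorname{sign}(\sum_i w_iy_i+\beta)$ on $\mathbb B^n$, where $\beta\in\mathbb R$ and $w\in\{-1,0,1\}^n$ has $m$ nonzero entries. Its output is $1$ exactly when at least $k=\lceil(m-\beta)/2\rceil$ of the products $w_iy_i$ equal $1$.

If $1\le k\le m$, the hull is given by Theorem 1 in the $m$ variables $w_iy_i$ with $w_i\ne0$, while the remaining inputs range freely over $[-1,1]$. Otherwise $t$ is constant, and the hull is a facet of the cube $[-1,1]^{n+1}$. This covers the setting of [6, Theorem 3].
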